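# ON INVERTIBLE SECANT APPROXIMATIONS OF SEMISMOOTH OPERATORS

Claude

*Autonomous unpublished manuscript*

**Abstract.** A secant step replaces a nonsmooth operator by a model built from its values, and this model has to be inverted. We prove that every semismooth operator on a compact polyhedron in $\mathbb R^n$ has piecewise affine interpolants which, at every place and scale, are close to a rescaled part of the operator itself. In particular, semismooth bi-Lipschitz maps have bi-Lipschitz interpolants with almost the same constants, in every dimension. Compact polyhedra related by such a map are piecewise linearly homeomorphic, which is false without semismoothness. For distinct base points the interpolants satisfy the error bound of a two-point point-based approximation. This gives a semilocal convergence theorem for the Secant method for semismooth operators that are open at a linear rate. Each model has finitely many pieces, but in general there is no uniform bound on their number.

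*2020 Mathematics Subject Classification:* 65H10, 49J52, 41A05, 57Q55.

*Keywords:* secant method, semismooth operator, point-based approximation, bi-Lipschitz map, triangulation, nondiscrete induction.

## 1. Introduction

We study the equation

$$F(x)=0, \tag{1.1}$$

where $F$ is a Lipschitz operator, in general not differentiable, from a compact subset $D$ of $X=\mathbb R^n$ into a normed space $Y$. Complementarity problems, variational inequalities and optimality systems lead to equations of this kind [6].

In the absence of a linearization, one solves a sequence of simpler model equations. Robinson [17] based a Newton method on models called point-based approximations (PBA). Argyros [1] proposed two-point models satisfying

$$\|F(w)-A(u,v,w)\|\le \ell\,\|w-u\|\,\|w-v\|, \tag{1.2}$$

and the Secant method

$$A(x_{k-1},x_k,x_{k+1})=0. \tag{1.3}$$

His analysis assumes that the first model has a Lipschitz inverse and that its range contains a ball. It does not determine which operators have such models.

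Since $F$ is a model of itself, this question needs a class of simple models. We take piecewise affine interpolants of $F$. They are the analogue of the secant line in several variables, and their zeros can be found by finitely many linear computations. The question is then whether an invertible nonsmooth operator has invertible interpolants.

For $C^1$ embeddings the answer is yes, by Whitehead's theorem on fine, well-shaped triangulations [24], [11]; see also [19]. At a kink, refining the mesh need not help (Example 1). Griewank et al. [7] construct piecewise affine models satisfying (1.2) for operators composed of smooth functions and absolute values. They obtain stable surjectivity, but the models can acquire additional zeros [16, Remark 3.4]. Potra, Qi and Sun [13] treat secant methods for scalar semismooth equations and for two classes of composite systems.

The same question has been studied in geometry, without the requirement of interpolation [23]. Bi-Lipschitz curves have piecewise affine approximations with almost the same constant [14]. Planar $L$-bi-Lipschitz maps have approximations with constant $CL^4$ [4]. In arbitrary dimension, approximation is possible outside a set of small measure [5]. Shiota and Yokoi [20] proved that subanalytically homeomorphic polyhedra are piecewise linearly homeomorphic, without control of Lipschitz constants. For general bi-Lipschitz maps there is a topological obstruction in dimensions five and higher (Remark 2).

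We answer the question affirmatively for all semismooth operators on compact polyhedra. This is the standard class of nonsmooth Newton theory [10], [15]. It contains the piecewise $C^1$ maps, the maps whose components are differences of convex functions, and the locally Lipschitz subanalytic maps [6], [3].

Theorem 1 is the main result. It provides interpolants that inherit, with arbitrarily small loss, the Lipschitz constants of $F$ and $F^{-1}$, the modulus of strong monotonicity, and the rate of openness. Theorem 2 gives (1.2) for $u\ne v$, and Theorem 3 gives semilocal convergence of (1.3).

We do not bound the number of pieces, and we do not obtain the Lipschitz dependence on $(u,v)$ required in [1]. Examples 2 and 3 show that both are impossible for piecewise affine models in this generality.

## 2. Preliminary results

Open and closed balls are denoted by $U(z,r)$ and $\overline U(z,r)$. A *polyhedron* is a finite union of simplices, so it is compact but need not be convex. All triangulations are finite. We use the standard fact that finitely many polyhedra contained in a given one are subcomplexes of some triangulation of it [18, Ch. 2].

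A polyhedron $T$ containing $z$ is *conical* in $\overline U(z,r)$ if, for every $x\in T\cap\overline U(z,r)$ with $x\neq z$, the whole radius through $x$ lies in $T$. This holds if the ball meets only those simplices of a triangulation of $T$ that contain $z$. In particular it holds for all small $r$.

**Definition 1.** Let $K$ be a triangulation of a polyhedron $P\subset X$ and let $F:P\to Y$. The *secant map* of $F$ on $K$ is the map that equals $F$ at the vertices and is affine on each simplex.

We use a form of semismoothness that involves only values of $F$.

**Definition 2.** A Lipschitz operator $F:P\to Y$ is *semismooth* if, for every $z\in P$ and $\varepsilon>0$,

$$\|F(x+t(z-x))-(1-t)F(x)-tF(z)\|\le\varepsilon\,t(1-t)\|x-z\| \tag{2.1}$$

for all $t\in[0,1]$ and all $x\in P$ sufficiently close to $z$.

A locally Lipschitz map from an open set into $\mathbb R^m$ is semismooth *in the usual sense* [15], [6] if it is directionally differentiable and, for every $z$ and $\varepsilon>0$,

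$$\|F(x)-F(z)-J(x-z)\|\le\varepsilon\|x-z\|\qquad(J\in\partial F(x)) \tag{2.2}$$

for all $x$ sufficiently close to $z$. Here $\partial F$ is Clarke's generalized Jacobian.

**Lemma 1.** *If $F$ is semismooth in the usual sense on a neighborhood of $P$, then $F|_P$ satisfies Definition 2.*

*Proof.* Let $h=x-z$ be small and put $f(s)=F(z+sh)-F(z)$. For almost every $s$ we have $f'(s)\in\partial F(z+sh)h$ [15]. Thus (2.2) gives $\|(f(s)/s)'\|\le\varepsilon\|h\|/s$, and

$$\|f(s)-sf(1)\|\le\varepsilon s\log(1/s)\|h\|\le\varepsilon(1-s)\|h\|.$$

A Lipschitz, directionally differentiable map on $\mathbb R^n$ satisfies $F(z+h)-F(z)=F'(z;h)+o(\|h\|)$. Hence also $\|f(s)-sf(1)\|\le2\varepsilon s\|h\|$ for small $h$. Since $\min\{1-s,2s\}\le3s(1-s)$, we obtain (2.1) with $t=1-s$ and $3\varepsilon$ in place of $\varepsilon$. ∎

**Definition 3.** As in [1], [17], put

$$\delta(F,P)=\inf\left\{\frac{\|F(x)-F(y)\|}{\|x-y\|}:\ x,y\in P,\ x\ne y\right\},$$

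and let $\operatorname{Lip}F$ be the corresponding supremum. We say that $F$ *covers with rate* $d>0$ if

$$\overline U(F(x),dt)\subseteq F(\overline U(x,t))\quad\text{whenever}\quad\overline U(x,t)\subseteq P.$$

If $\dim Y=n$, $F$ is continuous and $\delta(F,P)\ge d$, then $F$ covers with rate $d$ by invariance of domain.

The classical Banach lemma transfers these properties from $F$ to $G$ when $\operatorname{Lip}(G-F)$ is small. A piecewise affine $G$ cannot be that close to an operator with a curved kink. The following weaker relation will serve the same purpose.

**Definition 4.** Let $F,G:P\to Y$. We call $G$ an *$\eta$-copy* of $F$ if $\sup_P\|G-F\|\le\eta$ and the following holds. For every compact $C\subseteq P$ there is a map $h(x)=\lambda x+c$, with $\lambda\ge1$ and $h(C)\subseteq P$, such that for all $x,y\in C$,

$$\|h(x)-x\|\le\eta,\qquad \big\|G(x)-G(y)-\lambda^{-1}[F(h(x))-F(h(y))]\big\|\le\eta\operatorname{diam}C. \tag{2.3}$$

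We shall use Pták's induction theorem [12] in the following form. Let $\omega(t)=qt$ with $0<q<1$, and let $s(t)=t/(1-q)$. Let $Z(t)$, $t>0$, be subsets of a complete metric space such that each point of $Z(t)$ lies within distance $t$ of some point of $Z(\omega(t))$. Then each point of $Z(t)$ lies within distance $s(t)$ of the limit of a sequence $x_k\in Z(q^kt)$.

**Lemma 2.** *Let $F$ be Lipschitz and let $G$ be an $\eta$-copy of $F$.*

(a) *Every $\eta'$-copy of $G$ is an $(\eta+\eta')$-copy of $F$.*

(b) *We have $\delta(G,P)\ge\delta(F,P)-\eta$ and $\operatorname{Lip}G\le\operatorname{Lip}F+\eta$. If $X=Y$ is Euclidean and $F$ is strongly monotone with modulus $\mu>\eta$, then $G$ is strongly monotone with modulus $\mu-\eta$.*

(c) *If $F$ covers with rate $d>2\eta$, then $G$ covers with rate $d-2\eta$.*

*Proof.* For (a), compose the two maps $h$. For (b), apply (2.3) to two-point sets.

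Part (c) is the Lyusternik–Graves argument. Fix $y\in Y$, put $q=2\eta/d$, and define

$$Z(t)=\{x:\ \overline U(x,s(t))\subseteq P,\ \|G(x)-y\|\le dt\}.$$

Let $x\in Z(t)$, and choose $h$ for $C=\overline U(x,t)$. Since $h(C)=\overline U(h(x),\lambda t)\subseteq P$, there is $x'\in C$ with

$$F(h(x'))=F(h(x))+\lambda(y-G(x)).$$

By (2.3), $\|G(x')-y\|\le2\eta t=d\,\omega(t)$. Since $s(t)=t+s(\omega(t))$, we have $x'\in Z(\omega(t))$. The induction theorem and the continuity of $G$ give a solution of $G(\cdot)=y$ in $\overline U(x,s(t))$. Finally, $dt=(d-2\eta)s(t)$. ∎

The size of the neighborhood on which (2.1) holds may depend on $z$ in a very irregular way. The next lemma provides cells adapted to any such dependence, with a shape constant that does not depend on it.

**Lemma 3.** *There is a norm on $X$ with the following property. Let $S\subset X$ be compact and nonempty, and let $\rho:S\to(0,1]$ be any function. Then there are finitely many points $z_i\in S$, radii $0<r_i\le\rho(z_i)$, and continuous piecewise affine functions $\psi_i$ such that the sets*

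$$W_i=\{\psi_i>0\},\qquad\Sigma_i=\{\psi_i=0\},\qquad V_i=W_i\cup\Sigma_i$$

*satisfy the following.*

(a) *The balls $U(z_i,r_i)$ cover $S$, and so do the sets $V_i$. Moreover $W_i\cap V_j=\emptyset$ for $i\ne j$.*

(b) *Each ray from $z_i$ meets $\Sigma_i$ in exactly one point $a$, and meets $W_i$ in $[z_i,a)$. Here $r_i/2\le\|a-z_i\|\le r_i$.*

(c) *If $a\in\Sigma_i$, $x\in[z_i,a]$ and $y\notin W_i$, then $\|x-a\|\le10\|x-y\|$.*

*Proof.* Take a polyhedral norm with $\frac{49}{50}|x|\le\|x\|\le|x|$, where $|\cdot|$ is Euclidean. If $\|e\|=\|f\|=1$ and $\|e-f\|\ge1$, the parallelogram law gives

$$\|e+f\|\le\big(4(50/49)^2-1\big)^{1/2}<9/5. \tag{2.4}$$

Let $r(z)$ be the largest number of the form $2^{-j}$ not exceeding $\rho(z)$. Choose $z_i$ successively to maximize $r$ on $S\setminus\bigcup_{j<i}U(z_j,r_j)$, and put $r_i=r(z_i)$. The radii do not increase, so

$$\|z_i-z_j\|\ge\max\{r_i,r_j\}\qquad(i\ne j). \tag{2.5}$$

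If this process did not stop, a cluster point $z$ of the $z_i$ would lie outside all the chosen open balls. Then $r_i\ge r(z)>0$ for all $i$, which contradicts (2.5) and compactness. Thus finitely many of the balls cover $S$.

Define

$$\varphi_i(x)=r_i-\|x-z_i\|,\qquad\psi_i=\varphi_i-\max\{0,\ \varphi_j\ (j\ne i)\}.$$

A point of $S$ belongs to $V_i$ whenever $\varphi_i$ is largest there. Also, $\psi_i(x)>0$ implies $\psi_j(x)<0$ for $j\ne i$. This proves (a).

The function $\psi_i$ is $2$-Lipschitz and satisfies $\psi_i\le\varphi_i$. By (2.5), $\psi_i(z_i)=r_i$. We claim that along each ray $z_i+se$, $\|e\|=1$, it has slope at most $-1/5$ for $0<s<r_i$.

Suppose $x=z_i+se$ and $\varphi_j(x)>0$ for some $j\ne i$. Put $p=x-z_i$ and $p'=x-z_j$. These vectors are nonzero, and $\|p-p'\|\ge\max\{\|p\|,\|p'\|\}$ by (2.5). Let $f=p'/\|p'\|$. If $\|p\|\le\|p'\|$, then

$$\|p'\|\le\|p-p'\|\le\|p\|\,\|e-f\|+\|p'\|-\|p\|,$$

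so $\|e-f\|\ge1$. The other case is symmetric. By convexity and (2.4), the derivative of the norm at $p'$ in the direction $e$ is at most $\|f+e\|-1<4/5$.

Hence $\max\{0,\varphi_j\ (j\ne i)\}$ has slope at least $-4/5$ along the ray. Since $\varphi_i$ has slope $-1$, the claim follows. It gives (b), and (c) follows from

$$\tfrac15\|x-a\|\le\psi_i(x)\le\psi_i(x)-\psi_i(y)\le2\|x-y\|.\qquad∎$$

**Remark 1.** The choice of centers is the selection used in Besicovitch's covering theorem [9]. It plays the role of Cousin's lemma on tagged partitions. The sets $V_i$ are truncated, additively weighted Voronoi cells, whose star shape is well known [2]. Below we extend maps conically from the boundaries of these cells, as in Alexander's trick.

## 3. The secant approximation theorem

**Theorem 1.** *Let $P\subset X$ be a polyhedron with a triangulation $K$, and let $F:P\to Y$ be semismooth. Let $E\subset P$ be finite and let $\eta>0$. Then $K$ has a subdivision $K^*$ on which the secant map $A$ of $F$ has the following properties.*

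(a) *$A$ is an $\eta$-copy of $F$.*

(b) *Every $u\in E$ is a vertex of $K^*$, and $\|F(w)-A(w)\|\le\eta\|w-u\|$ for all $w\in P$.*

(c) *If $Y$ is finite-dimensional, $\delta(F,P)>0$, and $Q=F(P)$ is a polyhedron, then $A(P)=Q$.*

(d) *If $F$ is semismooth in the usual sense near $P$, then every simplex $\sigma\in K^*$ has a vertex $x_\sigma$ such that*

$$\|M_\sigma e-Je\|\le\eta\|e\|$$

*for all $J\in\partial F(x_\sigma)$ and all $e$ parallel to $\sigma$. Here $M_\sigma$ is the linear part of $A|_\sigma$.*

*Proof.* Changing the norm of $X$ changes $\eta$ only by a constant factor, so we use the norm of Lemma 3. Put $L=\operatorname{Lip}F$. We prove the following statement by induction on $\dim S$. The theorem is the case $S=P$.

**Claim.** *Let $S\subseteq P$ be a polyhedron with a triangulation $K$, let $E\subset S$ be finite, and let $\eta>0$. There are a map $G:P\to Y$ and a subdivision $K^*$ of $K$ such that:*

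- *$G|_S$ is the secant map of $F$ on $K^*$;*
- *$G=F$ at all points at distance greater than $\eta$ from $S$;*
- *(a)–(d) hold with $G$ in place of $A$.*

If $S$ is finite or empty, take $G=F$. Now let $\dim S\ge1$. We may assume $\eta\le1$, and also $\eta<\delta(F,P)$ in the situation of (c). Put $\varepsilon=\eta/41$.

*Step 1. The cells.* For each $z\in S$ choose $0<\rho(z)\le\varepsilon$ so small that:

1. $P$ is conical in $\overline U(z,2\rho(z))$, and this ball meets only those simplices of $K$ that contain $z$;
2. (2.1) holds for all $x\in P\cap\overline U(z,2\rho(z))$;
3. $\rho(z)\le\|z-u\|$ for all $u\in E\setminus\{z\}$;
4. in the situation of (c), $Q$ is conical in $\overline U(F(z),(L+2)\rho(z))$;
5. in the situation of (d), (2.2) holds on $\overline U(z,\rho(z))$.

Apply Lemma 3. By condition 3, every point of $E$ is one of the centers $z_i$.

*Step 2. The construction.* Let $S'=S\cap\bigcup_i\Sigma_i$. Triangulate this polyhedron so that every set $\sigma\cap\Sigma_i$, $\sigma\in K$, is a subcomplex.

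Suppose a simplex $\tau$ lies in $\sigma\cap\Sigma_i$. Then $z_i\in\sigma$ by condition 1. No ray from $z_i$ meets $\tau$ twice, so the join $z_i*\tau$ is a simplex of dimension $\dim\tau+1$ contained in $\sigma$. In particular, $\dim S'<\dim S$.

Apply the Claim to $S'$ with this triangulation, with the empty set in place of $E$, and with

$$\eta'=\frac{\varepsilon\min_i r_i}{4L+8}.$$

We obtain a map $G'$ and a triangulation $K'$ of $S'$. By Lemma 3, $\operatorname{dist}(z_i,S')\ge r_i/2>\eta'$, so $G'(z_i)=F(z_i)$. We also have

$$\eta'\le r_i/8,\qquad(2L+4)\eta'\le\varepsilon r_i/2\le\varepsilon\|a-z_i\|\quad(a\in\Sigma_i). \tag{3.1}$$

Because $P$ is conical, $P\cap V_i$ consists of $z_i$ and the segments $[z_i,a]$ with $a\in P\cap\Sigma_i$. Define $G(z_i)=F(z_i)$ and

$$G(a+t(z_i-a))=(1-t)G'(a)+tF(z_i),\qquad 0\le t\le1. \tag{3.2}$$

Outside $\bigcup_iW_i$ put $G=G'$. The definitions agree on each $\Sigma_i$.

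Let $K^*$ consist of $K'$, the points $z_i$, and the joins $z_i*\tau$ with $\tau\in K'$ and $\tau\subseteq\Sigma_i$. The set $S\cap V_i$ is the cone from $z_i$ over the subcomplex $S\cap\Sigma_i$. These cones cover $S$, and distinct cones meet only in their bases. Hence $K^*$ is a subdivision of $K$.

By (3.2), $G$ is affine on each simplex of $K^*$ and equals $F$ at its vertices. Since $r_i\le\eta$ and $\eta'\le\eta$, we have $G=F$ at distance greater than $\eta$ from $S$.

*Step 3. The basic estimate.* Write $z=z_i$. Let $a\in P\cap\Sigma_i$ and $x=a+t(z-a)$, where $0<t\le1$. We show that

$$\|G(x)-G'(x)\|\le2\varepsilon\|x-a\|. \tag{3.3}$$

If $t\ge1/2$, then (2.1) and $\|G'-F\|\le\eta'$ bound the left side by

$$\varepsilon t\|a-z\|+2\eta'\le t\big(\varepsilon\|a-z\|+4\eta'\big).$$

Now (3.3) follows from (3.1).

Let $t<1/2$. Since $G'$ is an $\eta'$-copy of $F$, we can choose $h$ and $\lambda$ for $C=\{a,x\}$. Put $a'=h(a)$, $x'=h(x)$ and $t'=\lambda t$. Then $x'=a'+t'(z-a)$. Both points move by at most $\eta'$, so

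$$t'\le t+\frac{2\eta'}{\|a-z\|}\le1.$$

We have $a'\in P\cap\overline U(z,2r_i)$. Thus $x''=a'+t'(z-a')$ lies in $P$, and $\|x''-x'\|\le t'\eta'$. Applying (2.1) on the segment $[z,a']$ gives

$$\|F(x')-F(a')-t'(F(z)-F(a'))\|\le t'\big[\varepsilon(\|a-z\|+\eta')+L\eta'\big].$$

Divide by $\lambda$. Then use (2.3), the bound $\|F(a')-G'(a)\|\le(L+1)\eta'$, and $\varepsilon,r_i\le1$. We obtain

$$\|G'(x)-G'(a)-t(F(z)-G'(a))\|\le t\big[\varepsilon\|a-z\|+(2L+3)\eta'\big].$$

The left side equals $\|G'(x)-G(x)\|$, so (3.1) again gives (3.3).

Combining (3.3) with Lemma 3(c), we get

$$\|G(x)-G'(x)\|\le20\varepsilon\|x-y\|\qquad(x\in P\cap W_i,\ y\notin W_i). \tag{3.4}$$

*Step 4. Proof of (a).* We show that $G$ is a $40\varepsilon$-copy of $G'$. By (3.3), $\|G-G'\|\le2\varepsilon$. Let $C\subseteq P$ be compact, with at least two points.

Suppose first that $C$ is contained in no $W_i$. For each $x\in C\cap W_i$ we can take $y\in C\setminus W_i$ in (3.4). Thus $\|G-G'\|\le20\varepsilon\operatorname{diam}C$ on all of $C$. So (2.3) holds for the pair $G,G'$ with $h$ the identity and with constant $40\varepsilon$.

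Suppose next that $C\subseteq W_i$. Let $h(x)=z_i+\lambda(x-z_i)$, where $\lambda>1$ is the smallest number for which $h(C)$ meets $\Sigma_i$. Then $h(C)\subseteq P\cap V_i$, and $h$ moves the points of $C$ by at most $r_i\le\varepsilon$. By (3.2),

$$G(x)-G(y)=\lambda^{-1}[G(h(x))-G(h(y))]\qquad(x,y\in C).$$

The set $h(C)$ is contained in no $W_j$, and its diameter is $\lambda\operatorname{diam}C$. Applying the first case to $h(C)$ gives (2.3) for $C$.

Since $40\varepsilon+\eta'\le\eta$, Lemma 2(a) proves (a).

*Step 5. Proof of (b).* Let $u=z_i\in E$, which is a vertex of $K^*$. If $w=u+s(a-u)$ with $a\in P\cap\Sigma_i$ and $0\le s\le1$, then (2.1), (3.1) and (3.2) give

$$\|G(w)-F(w)\|\le s\eta'+\varepsilon s\|a-u\|\le2\varepsilon\|w-u\|.$$

If $w\in P\setminus V_i$, then $\|w-u\|\ge r_i/2$. Hence $\|G'(w)-F(w)\|\le\eta'\le\varepsilon\|w-u\|$. Either $G(w)=G'(w)$, or $w\in W_j$ for some $j\ne i$ and (3.4) applies with $y=u$. In both cases $\|G(w)-F(w)\|\le21\varepsilon\|w-u\|$.

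*Step 6. Proof of (c).* By the induction hypothesis and Lemma 2(b), $G'$ is a homeomorphism of $P$ onto $Q$. Moreover,

$$G'(P\cap V_i)\subseteq\overline U(F(z_i),(L+1)r_i).$$

Condition 4 and (3.2) therefore give $G(P)\subseteq Q$.

Conversely, let $y=G'(x)$ with $x\in P\cap W_i$ and $x\neq z_i$. The radius of $\overline U(F(z_i),(L+2)r_i)$ through $y$ lies in $Q$, and its outer endpoint is not in $G'(P\cap V_i)$. The preimage under $G'$ of the part from $y$ to that endpoint is a path from $W_i$ to the complement of $V_i$. This path contains a point $a\in\Sigma_i$. Hence

$$y\in[F(z_i),G'(a)]=G([z_i,a]).$$

At all other points $x$ we have $G(x)=G'(x)$. Thus $G(P)=Q$.

*Step 7. Proof of (d).* Only the joins $\sigma=z_i*\tau$ need attention. Put $x_\sigma=x_\tau$. Write a vector parallel to $\sigma$ as

$$e=e'+s(z_i-x_\tau),$$

with $e'$ parallel to $\tau$. We claim that $|s|r_i\le20\|e\|$.

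By homogeneity we may take $s\ge0$ and $e$ small. Let $a$ be a relative interior point of $\tau$. Then $e=e''+s(z_i-a)$ with $e''$ parallel to $\tau$, and $y=a-e''$ lies in $\tau\subseteq\Sigma_i$. Lemma 3(c), with $x=a+s(z_i-a)$, gives $s\|z_i-a\|\le10\|e\|$. This proves the claim, and it follows that $\|e'\|\le21\|e\|$.

We have $M_\sigma(z_i-x_\tau)=F(z_i)-F(x_\tau)$. By (2.2) and the induction hypothesis, every $J\in\partial F(x_\tau)$ satisfies

$$\|(M_\sigma-J)e\|\le\eta'\|e'\|+\varepsilon|s|r_i\le(21\eta'+20\varepsilon)\|e\|\le\eta\|e\|.$$

This completes the induction. ∎

Theorem 1 and Lemma 2(b) give the following.

**Corollary 1.** *Let $F:P\to Y$ be semismooth and suppose that*

$$d\|x-y\|\le\|F(x)-F(y)\|\le L\|x-y\|\qquad(x,y\in P),$$

*with $d>0$. For every $\eta\in(0,d)$ there is a secant map $A$ of $F$ with $\sup_P\|A-F\|\le\eta$ and*

$$(d-\eta)\|x-y\|\le\|A(x)-A(y)\|\le(L+\eta)\|x-y\|.$$

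*If $Y$ is finite-dimensional and $F(P)$ is a polyhedron, then $A$ can be chosen with $A(P)=F(P)$. In particular, polyhedra related by a semismooth bi-Lipschitz homeomorphism are piecewise linearly homeomorphic.*

**Remark 2.** The last assertion fails without semismoothness. In every dimension at least five there are closed piecewise linear manifolds that are homeomorphic but not piecewise linearly homeomorphic [8]. By Sullivan's theorem [21], [22], homeomorphic closed Lipschitz manifolds of dimension other than four are bi-Lipschitz homeomorphic. Corollary 1 shows that no bi-Lipschitz homeomorphism between the manifolds of such a pair is semismooth.

**Remark 3.** In the situation of Theorem 1(d), the approximation can also be made in $W^{1,q}(\operatorname{int}P)$ for every $q<\infty$. Indeed, fix a unit vector $e$ and $\varepsilon>0$. By (2.2), the closed set where $\operatorname{diam}(\partial F(x)e)\ge\varepsilon$ is discrete on every line parallel to $e$. By Fubini's theorem, $\partial F(x)$ is therefore a singleton almost everywhere. Let $\eta$ and the mesh of $K$ tend to zero. Part (d) and the upper semicontinuity of $\partial F$ give bounded convergence of $A'$ to $F'$ almost everywhere.

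## 4. Convergence analysis

We first obtain the models for (1.3).

**Theorem 2.** *Let $D\subset X$ be a polyhedron, let $F:D\to Y$ be semismooth, and let $\ell,\gamma>0$. For each pair of distinct points $u,v\in D$ there is a secant map $A(u,v,\cdot)$ of $F$, having $u$ and $v$ among its vertices, such that:*

(a) *for all $w\in D$,*

$$\|F(w)-A(u,v,w)\|\le\frac\ell2\|u-v\|\min\{\|w-u\|,\|w-v\|\}, \tag{4.1}$$

*and consequently (1.2) holds;*

(b) *$\delta(A(u,v,\cdot),D)\ge\delta(F,D)-\gamma$ and $\operatorname{Lip}A(u,v,\cdot)\le\operatorname{Lip}F+\gamma$;*

(c) *if $F$ covers with rate $d>\gamma$, then $A(u,v,\cdot)$ covers with rate $d-\gamma$.*

*Proof.* Apply Theorem 1 with $E=\{u,v\}$ and $\eta=\frac12\min\{\gamma,\ell\|u-v\|\}$, and then use Lemma 2. Inequality (1.2) follows from (4.1) because $\|u-v\|\le2\max\{\|w-u\|,\|w-v\|\}$. ∎

In (1.3) we take $x_{k+1}$ to be a zero of the model nearest to $x_k$. We stop if $F(x_k)=0$.

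**Theorem 3.** *Let $F$ and $A$ be as in Theorem 2, and suppose that $F$ covers with rate $d>\gamma$. Let $x_{-1},x_0\in D$ be distinct. Put*

$$d_0=d-\gamma,\qquad\beta=\frac{\ell}{2d_0},\qquad r_{-1}=\|x_0-x_{-1}\|,\qquad r_0=\frac{\|F(x_0)\|}{d_0},$$

*and define $r_{k+1}=\beta r_kr_{k-1}$. Assume:*

(a) *$\theta=\beta\max\{r_{-1},r_0\}<1$;*

(b) *$\overline U(x_0,R)\subseteq D$, where $R=r_0/(1-\theta)$.*

*Then the Secant method (1.3) is well defined and stays in $\overline U(x_0,R)$. It reaches, or converges to, a solution $x^*$ of (1.1), and*

$$\|x_{k+1}-x_k\|\le r_k,\qquad\|x_k-x^*\|\le\frac{r_k}{1-\theta}\le\frac{\theta^{f_{k+2}}}{\beta(1-\theta)}, \tag{4.2}$$

*where $f_1=f_2=1,\ f_3=2,\dots$ are the Fibonacci numbers. If also $\delta(F,D)\ge d$, then each model used has exactly one zero in $D$, and $x^*$ is the only solution in $D$.*

*Proof.* Induction gives $r_{k+1}\le\theta r_k$ and $\beta r_k\le\theta^{f_{k+2}}$ for $k\ge0$. We show inductively that

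$$\|F(x_k)\|\le d_0r_k,\qquad\|x_k-x_{k-1}\|\le r_{k-1},\qquad\|x_k-x_0\|\le\sum_{j=0}^{k-1}r_j.$$

These statements hold for $k=0$. Assume them for $k$, with $F(x_k)\ne0$.

We have $\overline U(x_k,r_k)\subseteq\overline U(x_0,R)\subseteq D$ and $A(x_{k-1},x_k,x_k)=F(x_k)$. By Theorem 2(c), the model has a zero in $\overline U(x_k,r_k)$. Hence $x_{k+1}$ exists, differs from $x_k$, and satisfies $\|x_{k+1}-x_k\|\le r_k$. By (4.1),

$$\|F(x_{k+1})\|\le\tfrac\ell2r_{k-1}r_k=d_0r_{k+1}.$$

This completes the induction. Summation gives convergence and (4.2), and continuity gives $F(x^*)=0$. The uniqueness statements follow from Theorem 2(b) and Definition 3. ∎

**Remark 4.** Estimate (4.2) gives R-order at least $(1+\sqrt5)/2$ per step. The constants $\ell$ and $\gamma$ can be prescribed. So conditions (a) and (b) can be met whenever $D$ contains a ball about $x_0$ of radius greater than $\|F(x_0)\|/d$.

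Unlike [1] and [17], we impose regularity on $F$ and deduce it for the models. Theorem 3 is not a complexity result: a smaller $\ell$ or $\|u-v\|$ generally requires more values of $F$.

## 5. Examples

In Examples 1–3, $X=Y=\mathbb R^2$ with the Euclidean norm and $D=[-1,1]^2$. All three operators are semismooth and bi-Lipschitz on $D$.

**Example 1 (fine grids do not suffice).** Let

$$F(x)=\big(x_1-|x_1-2x_2|,\ x_2-\tfrac12|x_1-2x_2|\big).$$

This map preserves $x_1-2x_2$, so its inverse is obtained by changing the two signs in front of the absolute values. Both of its Jacobians have determinant one. However, for every $h>0$,

$$F(0,0)=(0,0),\qquad F(h,0)=(0,-h/2),\qquad F(h,h)=(0,h/2).$$

The coordinate divided difference of [1, Section 4] at $(h,h)$ and $(0,0)$ is therefore

$$\begin{pmatrix}0&0\\-1/2&1\end{pmatrix}.$$

The secant map on the standard triangulation of $h\mathbb Z^2$ collapses a triangle, however small $h$ is. Thus the triangulation in Theorem 1 has to be adapted to $F$.

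**Example 2 (two base points are essential).** Let $F(x)=x+\frac12|x|e_1$. Suppose that a map $A$ with $N$ affine pieces satisfies (1.2) with $u=0$. Letting $w\to0$ along rays gives

$$|F(e)-A'(0;e)|\le\ell|v|\qquad(|e|=1).$$

Taking first components, we find $N$ linear forms such that, at each point of the unit circle, one of them is within $2\ell|v|$ of $1$. A single linear form has this property only on a set of length $O(\sqrt{\ell|v|})$. Hence

$$N\ge c\,(\ell|v|)^{-1/2}$$

for small $v\ne0$, with an absolute constant $c>0$. For $v=0$ no piecewise affine model exists.

So this operator has no piecewise affine PBA in Robinson's one-point sense, although Theorem 2 gives it invertible two-point models. The number of pieces must be unbounded as $v\to u$.

**Example 3 (Lipschitz dependence on the base points is impossible).** Let $F(x)=(x_1,\ x_2+\frac12|x_2-x_1^2|)$. Suppose that piecewise affine models satisfy (1.2) and, for distinct base points near the origin,

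$$\operatorname{Lip}\big(A(u,v,\cdot)-A(u_0,v,\cdot)\big)\le\ell'|u-u_0|.$$

Fix $u_0\ne v$ near the origin. The map $A(u_0,v,\cdot)$ is affine near all but finitely many points of the parabola $x_2=x_1^2$. Choose such a point $u\ne v$, also near the origin.

For small $t>0$, the central second difference of $A(u,v,\cdot)$ at $u$ with step $te_2$ has norm at most $2\ell'|u-u_0|t$. The corresponding second difference of $F$ is $te_2$. By (1.2) the two differ by at most $2\ell t(|u-v|+t)$. Dividing by $t$ and letting $t\to0$ gives

$$1\le2\ell'|u-u_0|+2\ell|u-v|.$$

This is false when the three points are close enough to the origin. Parts (b) and (c) of Theorem 2 supply the invertibility that the Lipschitz condition is used to propagate in [1].

**Example 4 (conic complementarity).** Let $\Pi$ be the Euclidean projection onto a closed convex semialgebraic cone, such as the second-order cone or the positive semidefinite cone. For $f\in C^1$, the normal map

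$$F(x)=f(\Pi x)+x-\Pi x$$

is semismooth [3], [6], although it need not be piecewise $C^1$. If $F$ has a Lipschitz local inverse at a zero $x^*$, then $\delta(F,D)>0$ on a small cube $D$ centered at $x^*$. Corollary 1 and Theorem 2 apply on $D$. Theorem 3 applies to all distinct starting points sufficiently close to $x^*$, and each step has a unique solution.

## References

[1] I. K. Argyros, *On the secant method for solving nonsmooth equations and nondiscrete induction*, Nonlinear Funct. Anal. Appl., **13** (2008), 147–158.

[2] F. Aurenhammer, *Voronoi diagrams: a survey of a fundamental geometric data structure*, ACM Comput. Surveys, **23** (1991), 345–405.

[3] J. Bolte, A. Daniilidis and A. Lewis, *Tame functions are semismooth*, Math. Program., **117** (2009), 5–19.

[4] S. Daneri and A. Pratelli, *Smooth approximation of bi-Lipschitz orientation-preserving homeomorphisms*, Ann. Inst. H. Poincaré Anal. Non Linéaire, **31** (2014), 567–589.

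[5] G. C. David, M. Romney and R. Schul, *Factorization and piecewise affine approximation of bi-Lipschitz mappings on large sets*, arXiv:2409.05825.

[6] F. Facchinei and J.-S. Pang, *Finite-Dimensional Variational Inequalities and Complementarity Problems*, Springer, New York, 2003.

[7] A. Griewank, T. Streubel, L. Lehmann, M. Radons and R. Hasenfelder, *Piecewise linear secant approximation via algorithmic piecewise differentiation*, arXiv:1701.04368.

[8] R. C. Kirby and L. C. Siebenmann, *Foundational Essays on Topological Manifolds, Smoothings, and Triangulations*, Princeton University Press, 1977.

[9] P. Mattila, *Geometry of Sets and Measures in Euclidean Spaces*, Cambridge University Press, 1995.

[10] R. Mifflin, *Semismooth and semiconvex functions in constrained optimization*, SIAM J. Control Optim., **15** (1977), 959–972.

[11] J. R. Munkres, *Elementary Differential Topology*, Princeton University Press, 1966.

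[12] F. A. Potra and V. Pták, *Nondiscrete Induction and Iterative Processes*, Pitman, Boston, 1984.

[13] F. A. Potra, L. Qi and D. Sun, *Secant methods for semismooth equations*, Numer. Math., **80** (1998), 305–324.

[14] A. Pratelli and E. Radici, *On the piecewise approximation of bi-Lipschitz curves*, Rend. Semin. Mat. Univ. Padova, **138** (2017), 1–37.

[15] L. Qi and J. Sun, *A nonsmooth version of Newton's method*, Math. Program., **58** (1993), 353–367.

[16] M. Radons, L. Lehmann, T. Streubel and A. Griewank, *An open Newton method for piecewise smooth systems*, arXiv:1808.00213.

[17] S. M. Robinson, *Newton's method for a class of nonsmooth functions*, Set-Valued Anal., **2** (1994), 291–305.

[18] C. P. Rourke and B. J. Sanderson, *Introduction to Piecewise-Linear Topology*, Springer, Berlin, 1972.

[19] R. Saigal, *On piecewise linear approximations to smooth mappings*, Math. Oper. Res., **4** (1979), 153–161.

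[20] M. Shiota and M. Yokoi, *Triangulations of subanalytic sets and locally subanalytic manifolds*, Trans. Amer. Math. Soc., **286** (1984), 727–750.

[21] D. Sullivan, *Hyperbolic geometry and homeomorphisms*, in Geometric Topology, Academic Press, New York, 1979, 543–555.

[22] P. Tukia and J. Väisälä, *Lipschitz approximation and quasiconformal extension*, Ann. Acad. Sci. Fenn. Ser. A I Math., **6** (1981), 303–342.

[23] J. Väisälä, *Piecewise linear approximation of lipeomorphisms*, Ann. Acad. Sci. Fenn. Ser. A I Math., **3** (1977), 377–383.

[24] J. H. C. Whitehead, *On $C^1$-complexes*, Ann. of Math., **41** (1940), 809–824.
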